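# A Sharp Threshold for Bayesian Order Selection of Degree-Corrected Block Models with Dirichlet Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degree correction is meant to keep a block model from spending its blocks on differences in degree. We ask whether it still does so when the degree parameters are integrated against a Dirichlet($\gamma$) prior and the number of blocks is chosen by the integrated complete likelihood. We consider planted Poisson models with a fixed number of communities, positive affinities, degree parameters bounded away from $0$ and $\infty$, and average degree $d$ with $\ln n\ll d\ll n^{1/4}$. For these we find an explicit threshold $\gamma_c$. Below it, the posterior concentrates on the planted partition. Above it, the selected number of blocks tends to infinity. With the uniform prior and two equally frequent degree modes, the transition occurs when the modes are about 7.53 times apart. We also show that at least $c\ln n$ blocks are selected on every large simple graph whose degrees follow a finite-mean power law over a polynomial range.

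## I. Introduction

Community detection looks for groups of vertices that play the same role in a network. The *stochastic block model* (SBM) [1] gives all members of a group the same expected degree, so on networks with hubs it tends to sort vertices by degree. The *degree-corrected* model (DC-SBM) of Karrer and Newman [2] avoids this by giving each vertex a degree parameter of its own.

To choose the number of blocks (*order selection*), Yan [3] integrates these parameters against a Dirichlet prior and maximizes the resulting *integrated complete likelihood* (ICL) over block assignments. In his main experiment, each of five communities has two degree modes, a factor of three apart. The ordinary SBM separates the modes, while the DC-SBM returns five blocks. He argues that degree correction favors fewer blocks because it lets very different degrees share a block. We ask what happens when the modes are moved further apart. More generally, *how much degree heterogeneity can the integrated DC-SBM absorb?*

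Our main contribution is an exact answer for planted Poisson models with positive affinities, degree parameters $\theta$ in a compact subset of $(0,\infty)$, and $\ln n\ll d\ll n^{1/4}$. Normalize $\theta$ to have mean one. For Yan's uniform prior, the deciding inequality is
$$\mathbb E\,e^{x\theta}\le\frac1{1-x}\qquad\text{for all }x<1 .$$
If in every community it holds strictly for $x\neq0$ and $\operatorname{Var}\theta<1$, the criterion is consistent. If it fails in one community, the selected number of blocks diverges. This can happen even when $\theta$ takes only two values, so that an ordinary SBM with twice as many blocks describes the data exactly.

In Section II we will review related work. In Section III we will state the threshold for any Dirichlet parameter (Theorem 1) and prove consistency below it. In Section IV we will find the optimal log-ICL up to $o(n)$ and prove divergence above the threshold. We will then treat bimodal degrees and power laws (Theorem 2). All results are asymptotic and concern the global maximizer. We do not decide the critical case, and Theorem 1 gives no rate of divergence.

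## II. Background and related work

### A. Bayesian order selection

The ICL was introduced for mixtures in [4] and computed exactly for the SBM in [5]. For the DC-SBM, consistent order selection has been proved with large added penalties. Wang and Bickel [6] use a penalty of order $k^2n\ln n$ for $k$ blocks. Cerqueira et al. [7] subtract $(k^3+3kn)\ln(n+1)$ from a marginal log-likelihood with Dirichlet priors. The effects studied here have order $n$, so these penalties hide them. Our consistency result uses no penalty and no bound on $k$.

### B. Priors on the degrees

The uniform degree prior is also used in [8], [9]. Peixoto [9] observed that it expects exponentially distributed degrees, and proposed a more flexible replacement. The closest work to ours is by Papamichalis and Ruane [10]. They show that the uniform prior rewards cutting a community along its degrees by an amount linear in the community's size, and that a partition-invariant prior removes this reward.

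We optimize over all partitions with any number of blocks, and determine the behavior on both sides of the transition. Section IV-D shows that this changes the answer: the criterion can fail well before a cut along the degrees pays for its labels. To our knowledge, the threshold, the optimal value and the divergence of the selected order are new.

### C. Mixtures and random optimization

Our threshold is Lindsay's gradient condition [11] for a nonparametric maximum likelihood mixture to have a single atom. Divergence of the number of components under misspecification is known for mixtures of independent data [12]. The mechanism here is different, since the extra blocks fit noise in the edges and thereby recover the cost of uncertain labels. The effect resembles bits-back coding [13].

Moment methods for block models with many groups appear in [14]. We combine a second moment bound with concentration, following Frieze [15]. We compare a sparse graph with a Gaussian model, as in [16], using Chatterjee's form of Lindeberg's method [17].

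Besides the Chernoff and Hoeffding bounds, we use three standard inequalities [18], [19].

- **Gaussian concentration.** A maximum of centered, jointly Gaussian variables with variances at most $V$ deviates from its mean by $x$, in a given direction, with probability at most $e^{-x^2/2V}$.
- **Spherical concentration.** A 1-Lipschitz function of a uniform unit vector in $\mathbb R^K$ exceeds its mean by $x$ with probability at most $2e^{-cKx^2}$.
- **Hypercontractivity.** Two jointly Gaussian standard variables with correlation $\rho$ both exceed $\tau$ with probability at most $\bar\Phi(\tau)^{2/(1+|\rho|)}$, where $\bar\Phi$ is the normal tail.

## III. Bayesian order selection of the DC-SBM

In this section we will define the criterion, state the threshold, and bound the total posterior weight of incorrect assignments. The letters $c,C$ denote positive constants that may change between lines. "W.h.p." means with probability tending to one.

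### A. The degree-corrected block model

Let $G$ be a multigraph on $n$ vertices with adjacency matrix $A$ and degrees $\mathbf d=(d_u)$. The entry $A_{uu}$ is twice the number of loops at $u$. An *assignment* $g$ maps the vertices onto $\{1,\dots,k\}$. Block $s$ has $n_s$ vertices, total degree $D_s$ and mean degree $\mu_s=D_s/n_s$. There are $m_{st}$ edges between blocks $s$ and $t$, and we put
$$e_{st}=(1+\delta_{st})m_{st},\qquad N_{st}=\frac{n_sn_t}{1+\delta_{st}} .$$

In the DC-SBM, labels are drawn independently. Then $A_{uv}\sim\mathrm{Poi}(\theta_u\theta_v\omega_{g_ug_v})$, with loops at half this rate. The block proportions are uniform on the simplex, and each $\omega_{st}$ is uniform on $[0,1]$. In each block, $(\theta_u/n_s)_{u\in s}$ is symmetric Dirichlet with a fixed parameter $\gamma>0$.

Integrating out the parameters gives the ICL $P(G,g)$. With a uniform prior on $k$, the posterior on assignments is proportional to it. Let $\hat g$ be any maximizer over all assignments with $1\le k\le n$, and let $\hat k$ be its number of blocks.

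For $\gamma=1$ this is the integral considered in [3], which we evaluate exactly. The formulas printed there approximate the integral over $\omega$ and use $n_s^2$ for $N_{ss}$. They also carry a factor $\prod_sn_s^{n_s}$ that disappears when the prior on $\theta$ is normalized.

### B. Bayesian posterior of the DC-SBM

Let $f_\mu$ be the negative binomial law with shape $\gamma$ and mean $\mu$:
$$f_\mu(x)=\binom{x+\gamma-1}{x}\Big(\frac{\gamma}{\gamma+\mu}\Big)^{\gamma}\Big(\frac{\mu}{\gamma+\mu}\Big)^{x}.$$
It satisfies
$$\ln\frac{f_{\mu/\lambda}(x)}{f_\mu(x)}=\gamma\ln\lambda-(x+\gamma)\ln\Big(1+\frac{\gamma(\lambda-1)}{\mu+\gamma}\Big).\tag{1}$$

As in [9], we generate in turn the labels, the edge counts, the degrees and the graph:
$$P(G,g)=\frac{(k-1)!\prod_sn_s!}{(n+k-1)!}\cdot\prod_{s\le t}p_{N_{st}}(m_{st})\cdot\prod_s\frac{\prod_{u\in s}f_{\mu_s}(d_u)}{\zeta_s}\cdot\mathcal C(G\mid\mathbf d,m,g).\tag{2}$$
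Here $p_N(m)=\Pr\{\mathrm{Poi}(N)>m\}/N$ is the law of $\mathrm{Poi}(N\omega)$ for uniform $\omega$. The third factor is the Dirichlet-multinomial law, written as independent $f_{\mu_s}$ variables conditioned to sum to $D_s$. By Stirling's formula, that condition has probability
$$\zeta_s\asymp\big(1+n_s\mu_s(1+\mu_s)\big)^{-1/2}.$$
Finally, $\mathcal C$ is the law of a uniform matching of half-edges with block counts $m$:
$$\mathcal C(G\mid\mathbf d,m,g)=\frac{\prod_ud_u!}{\prod_{u<v}A_{uv}!\prod_uA_{uu}!!}\cdot\frac{\prod_{s<t}e_{st}!\prod_se_{ss}!!}{\prod_sD_s!}.$$

Define the edge term and the mixture term by
$$\Lambda(g)=\frac12\sum_{s,t}e_{st}\ln\frac{e_{st}}{D_sD_t},\qquad M(g)=\sum_u\ln\Big[\frac{n_{g_u}}{n}f_{\mu_{g_u}}(d_u)\Big].$$
By the log-sum inequality, splitting a block never decreases $\Lambda$. Since $n_s/n$ and $\mu_s$ are maximum likelihood estimates,
$$M(g)\ge\sum_u\ln\big[q_{g_u}f_{\mu'_{g_u}}(d_u)\big]\tag{3}$$
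for any means $\mu'_s$ and any weights with $\sum_sq_s\le1$.

**Lemma 1.** *Up to a term depending only on $G$, $\ln P(G,g)$ equals $\Lambda(g)+M(g)$ plus an error. The error is $O(k^2\ln n)$ if $G$ is simple. It is $o(n)$, uniformly in $g$, if $k$ is bounded and the maximum degree $\Delta$ is $O(n^{1/4})$.*

*Proof.* Stirling's formula gives the claim with error $O(k^2\ln n)$, apart from the factors $p_N(m)\le1$. If $m\le N$, which always holds for simple graphs, then $p_N(m)\ge c/N$.

If $m_{st}>N_{st}$, the bound $m_{st}\le\Delta\min(n_s,n_t)$ gives $n_s,n_t\le2\Delta$ and $m_{st}\le2\Delta^2$. The logarithm of that factor is then $O(\Delta^2\ln n)=o(n)$. ∎

### C. The threshold

We now describe the planted model. The pairs $(z_u,\theta_u)$ are independent and identically distributed. The community $z_u$ equals $a\in\{1,\dots,k_0\}$ with probability $\pi_a>0$. Given $z_u=a$, the parameter $\theta_u$ has a law with mean one, supported in $[\theta_-,\theta_+]\subset(0,\infty)$. We write $\mathbb E_a$ for expectation under this law.

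Given these variables, the entries
$$A_{uv}\sim\mathrm{Poi}(\theta_u\theta_vB_{z_uz_v}d/n)$$
are independent, again with loops at half rate. The matrix $B$ is symmetric with positive entries, and no two of its rows are proportional. Only $d$ varies with $n$.

The likelihood ratio between gamma laws of shape $\gamma$ with means $1/\lambda$ and $1$ is
$$\kappa_\lambda(\theta)=\big(\lambda e^{(1-\lambda)\theta}\big)^\gamma .$$
Consider the condition
$$\Psi_a(\lambda):=\mathbb E_a\kappa_\lambda(\theta)\le1\qquad\text{for all }a\text{ and all }\lambda>0.\tag{4}$$
By Jensen's inequality, if (4) holds for some $\gamma$, it holds for every smaller one. Let $\gamma_c$ be the supremum of the values for which it holds. We will see in Section IV-D that $\gamma_c>0$. Also put
$$\Gamma=\sum_a\pi_a\sup_\nu\mathbb E_a\ln\int\kappa_\lambda(\theta)\,\nu(\mathrm d\lambda),$$
where $\nu$ ranges over probability measures on $(0,\infty)$. The function $\lambda\mapsto\kappa_\lambda(\theta)$ is unimodal with peak at $1/\theta$. Hence both definitions may be restricted to $\lambda\in[1/\theta_+,1/\theta_-]$.

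**Theorem 1.** *In the planted model, let $d/\ln n\to\infty$ and $d=o(n^{1/4})$, and fix $\gamma>0$.*

1. *Both $\frac1n\ln\frac{\max_gP(G,g)}{P(G,z)}$ and $\frac1n\ln\frac{\sum_gP(G,g)}{P(G,z)}$ converge to $\Gamma$ in probability.*
2. *If $\gamma<\gamma_c$, the posterior probability of the planted partition tends to one in probability. In particular, $\hat k=k_0$ w.h.p.*
3. *If $\gamma>\gamma_c$, then $\Gamma>0$ and $\hat k\to\infty$ in probability.*

From now on, the subscripts $a,b$ refer to the communities of $z$, and $r,s,t$ to the blocks of $g$. Put $\bar B_a=\sum_bB_{ab}\pi_b$. The following hold w.h.p.

- **(T1)** Every vertex $u$ has $(1\pm(\ln n/d)^{1/3})\,d\theta_uB_{z_ub}\pi_b$ half-edges leading to each community $b$.
- **(T2)** Every set $S$ with $|S|\le\delta_0n$ spans at most $\varepsilon_0d|S|$ edges. Here $\varepsilon_0>0$ is any constant, and $\delta_0>0$ depends on it.
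- **(T3)** The quantities $n_a$, $D_a$, $e_{ab}$ equal $n\pi_a$, $nd\pi_a\bar B_a$, $nd\pi_a\pi_bB_{ab}$, up to factors $1+O(n^{-1/3})$.

These follow from Chernoff and union bounds. For (T2), a given set fails with probability at most $(C|S|/\varepsilon_0n)^{\varepsilon_0d|S|}$, and there are at most $n^{|S|}$ sets of its size.

Under (T1), all degrees and all block means are of order $d$. Consequently $f_{\mu_s}(d_u)\asymp1/d$ for every $s$ and $u$.

### D. Consistency below the threshold

Assign to each block $s$ a community $a(s)$ that is most frequent in it. Call $u$ *misplaced* if $z_u\ne a(g_u)$, and let $j(g)$ count the misplaced vertices. Thus $j(g)=0$ exactly when $g$ refines $z$. Given $z$ and $\theta$, let $\mathcal G$ be the set of graphs satisfying (T1) and (T2), for a small enough $\varepsilon_0$.

**Lemma 2.** *There is $c_0>0$ such that, for large $n$ and all $\mathbf d,m,g$,*
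$$\mathcal C(\mathcal G\mid\mathbf d,m,g)\le e^{-c_0d\,j(g)}.$$

*Proof.* We may assume that $j(g)\ge1$ and that all degrees are of order $d$. Form disjoint pairs of vertices that share a block but not a community. A maximal family has at least $j(g)/2$ pairs, because the unpaired vertices of each block lie in one community. Keep $\ell\ge c\,j(g)$ of the pairs, so that their union $S$ has at most $\delta_0n$ vertices.

Independently in each pair, permute the half-edges of the two vertices uniformly at random. This preserves the law $\mathcal C$. It therefore suffices to bound the probability of landing in $\mathcal G$ from a fixed matching.

For each pair, the permutations preserve the number of its half-edges matched inside $S$. If (T2) is to hold, this number is at most $8\varepsilon_0d$ for at least $\ell/2$ pairs. Take such a pair, with communities $a\neq a'$. The rows of $B$ are not proportional, so the fractions $B_{ab}\pi_b/\bar B_a$ and $B_{a'b}\pi_b/\bar B_{a'}$ differ for some $b$.

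Mark the half-edges of the pair that lead to community $b$ outside $S$. For small $\varepsilon_0$, (T1) forces the marked fractions at the two vertices to differ by a constant. Each vertex receives a uniform sample, of size of order $d$, from the common pool. By Hoeffding's inequality for sampling without replacement, such a difference has probability at most $e^{-cd}$. These events are independent across pairs. ∎

Let $I\subset(0,\infty)$ be a fixed compact interval. We take it large enough that its interior contains $[1/\theta_+,1/\theta_-]$ and every ratio of two degrees allowed by (T1). The empirical version of $\Gamma$ is
$$\hat\Gamma=\frac1n\sum_a\sup_\nu\sum_{u\in a}\ln\int_I\frac{f_{\mu_a/\lambda}(d_u)}{f_{\mu_a}(d_u)}\,\nu(\mathrm d\lambda).$$

**Lemma 3.** *W.h.p., summing over all assignments other than relabelings of $z$,*
$$\sum_ge^{c_0d\,j(g)/2}P(G,g)\le o(1)\,e^{n\hat\Gamma}P(G,z).$$

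*Proof.* Let $\mathcal F$ be the information in $z$, $\theta$, $\mathbf d$ and $(e_{ab})$. We condition on values consistent with (T1) and (T3). Given $\mathcal F$, the graph has law $\mathcal C(\cdot\mid\mathbf d,m(z),z)$.

Let $Z(g,m)$ be the product of the first three factors in (2), and let $Z_0=Z(z,m(z))$. By Lemma 2,
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\frac{P(G,g)}{P(G,z)}\,\Big|\,\mathcal F\Big]\le e^{-c_0d\,j(g)}\sum_m\frac{Z(g,m)}{Z_0}.\tag{5}$$
The sum is over counts $m$ compatible with $g$, $\mathbf d$ and $(e_{ab})$. Stirling's formula gives
$$Z(g,m)\le\frac{C^k\,e^{M(g)}}{\sqrt n\binom{n+k-1}{k-1}}\prod_s(n_sd)\prod_{s\le t}p_{N_{st}}(m_{st}),$$
$$Z_0\ge c\,e^{M(z)}\,n^{1/2-k_0}\,(nd)^{k_0}\,n^{-k_0(k_0+1)}.$$

Group the terms by their *type*, consisting of $k$, $(a(s))$, $(n_s)$ and $m$. The type determines the means $\mu_s$. We claim that within one type,
$$\sum_{g:\,j(g)=j}e^{M(g)}\le(Cn)^j\,e^{M(z)+n\hat\Gamma}.\tag{6}$$

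To see this, note that the mixture $\sum_{s:a(s)=a}(n_s/n)f_{\mu_s}$ has mass at most $(n_a+j)/n$. Add a multiple of $f_{\mu_a}$ to obtain a mixture $F_a$ of exactly this mass. Choose the misplaced vertices, in at most $n^j$ ways, and sum over the label of each vertex separately. A correctly placed $u\in a$ contributes at most $F_a(d_u)$. A misplaced one contributes at most $C/d\le CF_a(d_u)$. Finally, $\prod_uF_{z_u}(d_u)\le e^{k_0j}e^{M(z)+n\hat\Gamma}$ by the definition of $\hat\Gamma$. This proves (6).

We now multiply (5) by $e^{c_0dj/2-n\hat\Gamma}$ and sum over types, in three ranges. Let $C_1$ be a large constant.

*Case $j=0$ and $k_0<k\le C_1d$.* There are at most $k_0^k\binom n{k-k_0}$ choices of $(a(s))$ and $(n_s)$. Divided by $\binom{n+k-1}{k-1}$, this is at most $C^kn^{1-k_0}$.

Choose a largest block in each community and call it *leading*. It has at least $cn/k$ vertices. The $k_0(k_0+1)/2$ counts among leading blocks are determined by $(e_{ab})$ and the other counts. Each contributes at most $Ck^2/n^2$, since $p_N\le1/N$.

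For any other block $s$, both $m_{ss}$ and the count between $s$ and its leading block are at most $Cdn_s$. Summing over these two counts gives at most $(Cd/n_s)(Cdk/n)$. Each remaining count sums to at most one.

Including the factors $n_sd$ and dividing by $Z_0$, the total for this $k$ is at most
$$C^kk^C(kd^3/n)^{k-k_0}\le(Cd^4/n)^{k-k_0}.$$
The sum over $k>k_0$ is $o(1)$.

*Case $j\ge1$ and $k\le C_1d$.* Ignore the constraint from $(e_{ab})$, and take one largest block as the only leading block. The same estimates give
$$n^C(Cn)^je^{-c_0dj/2}(Cd^4/n)^{k-1}.$$
The sum over $j$ and $k$ is $o(1)$, because $d\gg\ln n$.

*Case $k>C_1d$.* We have $\sum_tm_{st}\le Cdn_s$, and $N_{st}\ge n_s$ for $t\ne s$. So at most $Cdk$ pairs $s<t$ satisfy $m_{st}\ge N_{st}/4$. Under the product of the laws $p_{N_{st}}$, each pair does so independently with probability at least $c$. For large $C_1$, Chernoff's bound shows that the compatible counts have total mass at most $e^{-ck^2}$. The contribution is at most $n^{Ck}e^{-ck^2}(Cn)^je^{-c_0dj/2}$, which again sums to $o(1)$.

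Markov's inequality completes the proof. ∎

*Proof of Theorem 1, part 2 and the upper bound in part 1.* By (T1) and (T3), $d_u/\mu_a=\theta_u+o(1)$ uniformly over $u\in a$. By (1),
$$f_{\mu_a/\lambda}(d_u)/f_{\mu_a}(d_u)=\kappa_\lambda(\theta_u)+o(1)\tag{7}$$
uniformly on $I$, together with the first two derivatives in $\lambda$.

The functions $\theta\mapsto\ln\int_I\kappa_\lambda(\theta)\nu(\mathrm d\lambda)$ are uniformly bounded and Lipschitz. The law of large numbers therefore holds uniformly in $\nu$, and $\hat\Gamma\to\Gamma$. By Lemma 3, w.h.p.
$$\ln\sum_gP(G,g)\le\ln P(G,z)+n\Gamma+o(n).\tag{8}$$

Now let $\gamma<\gamma'<\gamma_c$. Jensen's inequality and (4) at $\gamma'$ give $\Psi_a(\lambda)<1$ for $\lambda\ne1$. (If $\theta$ is constant, this is immediate.) We also have $\Psi_a''(1)=\gamma(\gamma\operatorname{Var}_a\theta-1)$. This is negative, because (4) at $\gamma'$ implies $\gamma'\operatorname{Var}_a\theta\le1$.

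Let $\hat\Psi_a(\lambda)$ be the average over $u\in a$ of the left side of (7). It converges to $\Psi_a$ uniformly on $I$, with two derivatives. By (1), $\hat\Psi_a(1)=1$ and $\hat\Psi_a'(1)=0$ exactly. Hence w.h.p. $\hat\Psi_a\le1$ on all of $I$. The inequality $\ln x\le x-1$ then gives $\hat\Gamma=0$, and part 2 follows from Lemma 3. ∎

## IV. Over-fitting above the threshold

The value $\Gamma$ is the gain of a mixture, in which labels are summed out. A single assignment must also pay for the uncertainty of its labels. In this section we will show that noise in the edges can repay almost all of this cost, and that no bounded number of blocks repays all of it.

### A. The gain from the edges

For $u\in a$ and $v\in b$, put $\hat A_{uv}=d_ud_ve_{ab}/(D_aD_b)$. For a refinement $g$ of $z$, define
$$\hat e_{st}=\sum_{u\in s,\,v\in t}\hat A_{uv},\qquad x_{st}=\frac{e_{st}}{\hat e_{st}},\qquad\varphi(x)=x\ln x-x+1 .$$
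The gain $J(g)=\Lambda(g)-\Lambda(z)$ satisfies
$$J(g)=\frac12\sum_{s,t}\hat e_{st}\varphi(x_{st})\ge\frac12\sum_{u,v}\Big[A_{uv}y_{g_ug_v}-\hat A_{uv}\big(e^{y_{g_ug_v}}-1\big)\Big]\tag{9}$$
for every symmetric matrix $y$. Equality holds at $y_{st}=\ln x_{st}$.

**Lemma 4.** *Fix $x\ge0$, and take a family of at most $e^{xn}$ refinements of $z$, determined by $\mathcal F$, with a bounded number of blocks. W.h.p. all of them satisfy $J(g)\le xn+o(n)$.*

*Proof.* Stirling's formula gives
$$e^{J(g)}\le n^C\,\frac{\mathcal C(G\mid\mathbf d,m(g),g)}{\mathcal C(G\mid\mathbf d,m(z),z)}.$$
The denominator is the law of $G$ given $\mathcal F$. The numerator sums over $G$ to at most the number of possible counts $m$. Hence $\mathbb E[e^{J(g)}\mid\mathcal F]\le n^C$, and Markov's inequality and a union bound apply. ∎

In particular, $J=O(n)$ simultaneously for all refinements with a bounded number of blocks.

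### B. An assignment that attains the bound

We now prove the lower bound in part 1 of Theorem 1. The construction reserves a small set of *helper* vertices and gives them a very large supply of labels. Among the many plausible labelings of the other vertices, we will find one that makes the edges of the helpers unusually easy to describe.

*Step 1: the labels.* Condition on $z$ and $\theta$. For each $a$, choose finitely many atoms $\lambda_{ai}\in I$ with positive weights $\nu_{ai}$ summing to one, and put $\bar\kappa_a=\sum_i\nu_{ai}\kappa_{\lambda_{ai}}$. The value $\Gamma'=\sum_a\pi_a\mathbb E_a\ln\bar\kappa_a$ can be made arbitrarily close to $\Gamma$.

Take $\ell$ copies of each pair $(a,i)$, giving $K$ labels in all. We let $n\to\infty$ first and $K\to\infty$ afterwards. In this subsection, constants do not depend on $K$ unless written $O_K$. Set
$$\varepsilon=(\ln K)^{-2},\qquad\eta=K^{-1/6},\qquad L=2\big\lceil e^{(\ln K)^6}\big\rceil .$$
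The helpers, indexed by $w$, are the first $h=\lfloor\varepsilon n\rfloor$ vertices of community 1. The other vertices are *ordinary* and are indexed by $u$.

Consider independent random labels $\sigma_u$, where $u\in a$ receives each copy $s$ of $(a,i)$ with probability
$$q_u(s)=\frac{\nu_{ai}\kappa_{\lambda_{ai}}(\theta_u)}{\ell\,\bar\kappa_a(\theta_u)}\asymp\frac1K .$$
Put $v_u=\theta_uB_{1z_u}d/n$, so that $\mathbb EA_{wu}=\theta_wv_u$. The weight $W_s(\sigma)=\sum_{u:\sigma_u=s}v_u$ has mean $\bar W_s\asymp d/K$.

Let $\mathcal S$ be the set of labelings for which every $W_s(\sigma)/\bar W_s$ is within $n^{-1/3}$ of one, and $\sum_u\ln q_u(\sigma_u)$ is within $n^{2/3}$ of its mean. By Chebyshev's inequality, $\mathcal S$ has probability $1-o(1)$. Therefore $\ln|\mathcal S|\asymp n\ln K$, and
$$\sum_u\ln q_u(\sigma_u)=-\ln|\mathcal S|+o(n)\qquad\text{for all }\sigma\in\mathcal S .$$

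Define $p$ and $\tau$ by
$$|\mathcal S|\,p^h=e^{n/\sqrt{\ln K}},\qquad L\bar\Phi(\tau)=p .$$
Then $\ln(1/p)\asymp(\ln K)^3$ and $\tau^2/2=\ln(L/p)-O(\ln\tau)\asymp(\ln K)^6$.

Let $\bar\theta_w$ be $\theta_w$ rounded up to a multiple of $1/\tau$. Helper $w$ receives a label $(j_w,\bar\theta_w)$ with $j_w\in\{1,\dots,L\}$. Each pair $(\sigma,\mathbf j)$ thus defines a refinement $g$ of $z$ with $O_K(1)$ blocks.

Apply (3) with weight $(1-\varepsilon)n_a\nu_{ai}/(n\ell)$ and mean $\mu_a/\lambda_{ai}$ for each copy of $(a,i)$. Use weight $\varepsilon/(CL\tau)$ and the mean degree of community 1 for each helper label. By (7), w.h.p. for every $\sigma\in\mathcal S$ and every $\mathbf j$,
$$\begin{aligned}M(g)-M(z)&\ge n\Gamma'-\ln|\mathcal S|-h\ln L-O\big(h\ln(\tau/\varepsilon)\big)-o(n)\\&\ge n\Gamma'-h\tau^2/2-O\big(n/\sqrt{\ln K}\big).\end{aligned}\tag{10}$$
It remains to find $(\sigma,\mathbf j)$ for which $J(g)$ is nearly $h\tau^2/2$.

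*Step 2: a codebook.* For large $K$ there are unit vectors $c_1,\dots,c_L\in\mathbb R^K$, closed under negation and orthogonal to $(\bar W_s^{1/2})_s$, with two properties.

- **(A)** If $|x|\le1$, at most $4/\eta^2$ indices have $|\langle c_j,x\rangle|>\eta$.
- **(B)** If a $K\times K$ matrix has $\|R\|_{\rm op}\le1$ and $\|R\|_F^2\le(1-\varepsilon)K$, at most $K^3$ indices have $|Rc_j|>1-\varepsilon/8$.

Take $L/2$ independent uniform unit vectors in the hyperplane, together with their negatives. By spherical concentration, $\langle c_j,c_{j'}\rangle\le\eta^2/2$ for all $j\ne j'$, except with probability $2L^2e^{-cK^{1/3}}$. If $i\geq1$ codewords have $\langle c_j,x\rangle>\eta$, bounding the norm of their sum gives $i^2\eta^2\le i+i^2\eta^2/2$. So $i\le2/\eta^2$, which proves (A).

For a fixed $R$ as in (B), $\mathbb E|Rc_j|^2\le(1-\varepsilon)K/(K-1)\le1-3\varepsilon/4$. Hence $|Rc_j|>1-\varepsilon/4$ has probability at most $2e^{-c\varepsilon^2K}$. More than $K^3/2$ of the independent vectors do this with probability at most $(Le^{-c\varepsilon^2K})^{K^3/2}\le e^{-K^3}$. These matrices have an $\varepsilon/8$-net in operator norm of size $(C/\varepsilon)^{K^2}$. A union bound over the net proves (B).

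Let $\mathcal J$ be the set of $\mathbf j$ with
$$\Big|\sum_w\theta_w\bar\theta_w^{-1/2}c_{j_w}\Big|\le n^{2/3}.$$
The codewords sum to zero, so Chebyshev's inequality gives $|\mathcal J|\ge L^h/2$.

*Step 3: a Gaussian problem.* For $(\sigma,\mathbf j)\in\mathcal S\times\mathcal J$, set
$$y_{wu}=\frac{\tau\,c_{j_w}(\sigma_u)}{\sqrt{\bar\theta_wW_{\sigma_u}(\sigma)}}=O_K(d^{-1/2}),\qquad X(\sigma,\mathbf j)=\sum_{w,u}\xi_{wu}y_{wu}.$$
For now, let the $\xi_{wu}$ be independent centered normals with variances $\theta_wv_u$. The vectors $Y_w(\sigma)$ with coordinates
$$Y_w(\sigma)_s=\big(\theta_wW_s(\sigma)\big)^{-1/2}\sum_{u:\sigma_u=s}\xi_{wu}$$
are standard Gaussian and independent across $w$. With $r_w=(\theta_w/\bar\theta_w)^{1/2}=1-O(1/\tau)$, we have
$$X=\tau\sum_wr_w\langle c_{j_w},Y_w(\sigma)\rangle,\qquad V:=\operatorname{Var}X=\tau^2\sum_wr_w^2 .$$

Let $\mathcal N$ count the pairs $(\sigma,\mathbf j)$ with $\langle c_{j_w},Y_w(\sigma)\rangle\ge\tau$ for all $w$. Then $\mathbb E\mathcal N\ge|\mathcal S|p^h/2$.

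The cross-covariance of $Y_w(\sigma)$ and $Y_w(\sigma')$ is the contraction
$$R_{st}=\frac{W_{st}}{\sqrt{W_s(\sigma)W_t(\sigma')}},\qquad W_{st}=\sum_{u:\,\sigma_u=s,\ \sigma'_u=t}v_u .$$
Put $\rho_{jj'}=|\langle c_j,Rc_{j'}\rangle|$. Hypercontractivity gives
$$\mathbb E\mathcal N^2\le\sum_{\sigma,\sigma'}\big(p^2T_{\sigma\sigma'}\big)^h,\qquad T_{\sigma\sigma'}=\frac1{L^2}\sum_{j,j'}(L/p)^{2\rho_{jj'}/(1+\rho_{jj'})}.$$
By (A), we always have $T_{\sigma\sigma'}\le(L/p)^{2\eta}+4/(\eta^2p)\le K/p$. If $\|R\|_F^2\le(1-\varepsilon)K$, then (B) improves this to
$$T_{\sigma\sigma'}\le(L/p)^{2\eta}+\frac4{\eta^2p}\Big(\frac{K^3}L+L^{-\varepsilon/16}\Big)\le\exp(K^{-1/7}).$$

For the other pairs $(\sigma,\sigma')$,
$$\varepsilon K>K-\|R\|_F^2=\sum_{s,t}\frac{W_{st}}{W_s(\sigma)}\Big(1-\frac{W_{st}}{W_t(\sigma')}\Big)\ge\frac{cK}d\sum_t\Big(W_t(\sigma')-\max_sW_{st}\Big).$$
Since $v_u\asymp d/n$, the label $\sigma_u$ is a function of $\sigma'_u$ outside a set of $O(\varepsilon n)$ vertices. Each $\sigma'$ therefore has at most $K^Ke^{O(\varepsilon n\ln K)}=e^{O(n/\ln K)}$ such partners. Altogether,
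$$\frac{\mathbb E\mathcal N^2}{(\mathbb E\mathcal N)^2}\le4e^{hK^{-1/7}}+4e^{O(n/\ln K)-n/\sqrt{\ln K}}\le e^{nK^{-1/7}}.$$

It follows that $\max X\ge\tau^2\sum_wr_w$ with probability at least $e^{-nK^{-1/7}}$. Since $V\le n\tau^2$, Gaussian concentration gives $\mathbb E\max X\ge\tau^2\sum_wr_w-\sqrt2\,n\tau K^{-1/14}$. Applying it again, and using $r_w-r_w^2/2=1/2-O(\tau^{-2})$, we get w.h.p.
$$\max X-V/2\ge h\tau^2/2-O(\varepsilon n).\tag{11}$$

*Step 4: back to the graph.* We claim that (11) also holds for $\xi_{wu}=A_{wu}-\theta_wv_u$. For a large constant $\beta=\beta(K)$, the function $F=\beta^{-1}\ln\sum_{\sigma,\mathbf j}e^{\beta X}$ is within $\varepsilon n$ of $\max X$. If $\chi$ has three bounded derivatives, the third derivative of $\chi(F/n)$ in any one $\xi_{wu}$ is $O_K(d^{-3/2}/n)$.

Replace the Gaussian variables by the centered Poisson variables one at a time. The first two moments agree, and the third absolute moments sum to $O(nd)$. By Taylor's theorem, $\mathbb E\chi(F/n)$ changes by $O_K(d^{-1/2})=o(1)$. Taking $\chi$ to be a smooth step of width $\varepsilon$ proves the claim.

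The value $y_{wu}$ depends only on the blocks of $w$ and $u$. Use it in (9), with $y=0$ on all other pairs of blocks. Since $\hat A_{wu}=(1+o(1))\theta_wv_u$, we obtain
$$J(g)\ge X-V/2-\sum_{w,u}(\hat A_{wu}-\theta_wv_u)y_{wu}-o(n).\tag{12}$$

To bound the last sum, write each degree as $d_u=d\theta_u\bar B_{z_u}(1+\alpha_u)$, helpers included. Since $\mathbb E|\alpha_u|=O(d^{-1/2})$, w.h.p. the $|\alpha_u|$ sum to at most $nd^{-1/3}$. By (T3),
$$\hat A_{wu}=\theta_wv_u(1+\alpha_w)(1+\alpha_u)\big(1+O(n^{-1/3})\big).$$

The array $\theta_wv_uy_{wu}$ has entries $O_K(\sqrt d/n)$. Its sums over $u$ are $O_K(\sqrt d\,n^{-1/3})$, by the orthogonality of the codewords to $(\bar W_s^{1/2})_s$ and the definition of $\mathcal S$. Its sums over $w$ have the same order, by the definition of $\mathcal J$.

So the terms linear in $\alpha$, and the $O(n^{-1/3})$ error, contribute $o(n)$. The terms $\alpha_w\alpha_u$ contribute at most $O_K(\sqrt d/n)\,(nd^{-1/3})^2=o(n)$. These bounds are uniform in $(\sigma,\mathbf j)$.

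Combining (10), (11), (12) and Lemma 1, w.h.p. some $g$ satisfies
$$\ln P(G,g)\ge\ln P(G,z)+n\Gamma'-O\big(n/\sqrt{\ln K}\big).$$
Letting $K\to\infty$ and $\Gamma'\to\Gamma$ completes the proof of part 1. ∎

### C. Divergence of the number of blocks

We now prove part 3. The idea is that an optimum with few blocks would have exponentially many neighbors that are nearly as good. Their total weight would violate (8).

If $\gamma>\gamma_c$, then $\Psi_a(\lambda)>1$ for some $a$ and $\lambda$. The derivative of $\mathbb E_a\ln(1-x+x\kappa_\lambda)$ at $x=0$ is then positive, so $\Gamma>0$. Fix $K$, allow constants to depend on it, and suppose that $\hat k\le K$. We derive a contradiction on an event of probability $1-o(1)$.

*Step 1: two large blocks.* Lemma 3 gives $j(\hat g)=O(n/d)$. Let $g$ be the common refinement of $\hat g$ and $z$. Then $\Lambda(g)\ge\Lambda(\hat g)$. Using the means of $\hat g$ in (3) gives $M(g)\ge M(\hat g)-o(n)$. By part 1 and Lemma 1,
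$$J(g)+M(g)-M(z)\ge n\Gamma-o(n).\tag{13}$$

Consider the refinements with at most $Kk_0$ blocks in which each community has only one block larger than $c_1n$. For small $c_1$, there are at most $e^{n\Gamma/3}$ of them. Each large block has mean $(1+O(c_1))\mu_a$, so (1) gives $M(g)-M(z)\le Cc_1n\le n\Gamma/3$. By Lemma 4, none of these refinements satisfies (13).

Hence some community $a$ contains two blocks $t_1,t_2$ of $g$, each larger than $c_1n$.

*Step 2: vertices that can move.* Let $T$ be the union of the blocks $r$ with $x_{t_1r}<1/2$ or $x_{t_2r}<1/2$. We have $\hat e_{t_ir}\ge cdn_r$ and $J(g)=O(n)$. So (9) gives $|T|\le Cn/d$.

For a fixed set of this size, each outside vertex independently has no neighbor in it with probability at least $c$. There are only $e^{o(n)}$ such sets. By Chernoff's bound, w.h.p. each of them leaves at least $cn$ vertices of every community without a neighbor in it.

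We can therefore find a block $s\subseteq a$ and a set $U\subseteq s$ with no neighbor in $T$, such that $cn\le|U|\le n_s/2$. Choose $t\in\{t_1,t_2\}$ different from $s$. Form $g'$ by moving each vertex of $U$ to $t$, independently with probability $\delta$. Below, $\mathbb E'$ averages over these moves.

*Step 3: the cost of moving.* Using the weights and means of $g$ in (3) gives $\mathbb E'M(g')\ge M(g)-C\delta n$.

Next apply (9) to $g'$ with $y=\ln x$, where $x$ is computed from $g$. Extend the notation $e,\hat e,x$ to the set $U$. Note that
$$\sum_r\hat e_{Ur}x_{sr}=\sum_r\hat e_{Ur}x_{tr},$$
since both sides equal the total degree of $U$. Expanding in the indicators of the moves gives
$$\mathbb E'J(g')\ge J(g)+\delta H_1+\tfrac12\delta^2H_2-o(n),$$
where
$$H_1=\sum_re_{Ur}\ln\frac{x_{tr}}{x_{sr}},\qquad H_2=e_{UU}\ln\frac{x_{ss}x_{tt}}{x_{st}^2}-\hat e_{UU}(x_{ss}+x_{tt}-2x_{st}).$$
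Terms of $H_1$ with $e_{Ur}=0$ are zero. The $o(n)$ accounts for the diagonal, since $\sum_u(A_{uu}+\hat A_{uu})=o(n)$ w.h.p.

The bound $J=O(n)$ holds for $g$, and also for the assignment in which $U$ is a block of its own. By (9), each of $x_{ss},x_{st},x_{tt},x_{UU}$ is therefore $1+O(d^{-1/2})$. The first-order terms of $H_2$ cancel, leaving $H_2=O(n)$. The same two bounds, with the convexity of $\varphi$ and $\hat e_{Ur}\le C\hat e_{tr}$, give
$$\sum_r\hat e_{Ur}\big[\varphi(x_{Ur})+\varphi(x_{tr})\big]=O(n).\tag{14}$$

Write $\mathrm{kl}(y,x)=y\ln(y/x)-y+x\ge0$. Then
$$H_1=\sum_r\hat e_{Ur}\big[\mathrm{kl}(x_{Ur},x_{sr})-\mathrm{kl}(x_{Ur},x_{tr})\big].$$
Young's inequality $yb\le\varphi(y)+e^b-1$, with $b=-\ln x$, shows that for $x\ge1/2$,
$$\mathrm{kl}(y,x)\le2\varphi(y)+(x-1)^2/x\le2\varphi(y)+4\varphi(x).$$
If $x_{tr}<1/2$, then $x_{Ur}=0$ by the choice of $U$, and $\mathrm{kl}(0,x_{tr})\le\varphi(0)$. In both cases (14) applies, so $H_1\ge-Cn$.

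*Step 4: counting.* The entropy of $g'$ is at least $|U|\,\delta\ln(1/\delta)$. By Jensen's inequality, Lemma 1 and (13),
$$\begin{aligned}\ln\sum_{g'}P(G,g')&\ge|U|\,\delta\ln(1/\delta)+\mathbb E'\ln P(G,g')\\&\ge\ln P(G,z)+n\Gamma+n\delta\big(c\ln(1/\delta)-C\big)-o(n).\end{aligned}$$
For a small fixed $\delta$, this contradicts (8). Thus $\hat k>K$ w.h.p., which completes the proof of Theorem 1. ∎

### D. Results on bimodal and heavy-tailed networks

We first draw three consequences in the setting of Theorem 1.

*Moderate heterogeneity.* For $\lambda\le1/\theta_-$ we have $\ln\lambda+1-\lambda\le-\theta_-(1-\lambda)^2/2$. Hoeffding's lemma then gives
$$\ln\Psi_a(\lambda)\le\gamma(1-\lambda)^2\Big[\frac{\gamma(\theta_+-\theta_-)^2}8-\frac{\theta_-}2\Big].$$
Hence $\gamma_c\ge4\theta_-/(\theta_+-\theta_-)^2$. In particular, $\gamma_c>1$ whenever $\theta_+\le3\theta_-$. The factor of three used in [3] is thus on the consistent side, whatever the weights of the two modes.

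*Two equally frequent modes.* Let $\gamma=1$, and let $\theta=1\pm x$ with equal probabilities. The modes have ratio $r=(1+x)/(1-x)$. With $\lambda=1+y$, condition (4) reads $\cosh(xy)\le e^y/(1+y)$. This holds strictly for $-1<y<0$, so (4) is equivalent to
$$x\le x_*=\min_{y>0}\frac1y\operatorname{arcosh}\frac{e^y}{1+y}\approx0.7656 .$$
For $x<x_*$ the inequality is strict for $y\neq0$, and $\operatorname{Var}\theta<1$, so compactness gives $\gamma_c>1$. For $x>x_*$, continuity gives $\gamma_c<1$. Hence $\hat k=k_0$ w.h.p. for $r<r_*$, and $\hat k\to\infty$ for $r>r_*$, where
$$r_*=\frac{1+x_*}{1-x_*}\approx7.53 .$$

Compare this with cutting each community into its two modes. By (1) and Lemmas 1 and 4, that cut changes the log-ICL by $n\ln\frac{1+r}{4\sqrt r}+o(n)$. It loses to the planted partition whenever $r<7+4\sqrt3\approx13.93$. Between the two values, the selected order diverges even though the cut by degree is rejected.

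*Tuning the prior.* Suppose that $\theta$ is not constant. A natural choice of $\gamma$ is the shape $\gamma_*$ of the gamma law that fits $\theta$ best in likelihood. It solves $\psi(\gamma_*)-\ln\gamma_*=\mathbb E\ln\theta$, where $\psi$ is the digamma function. This choice always lies above the threshold.

Indeed, $\gamma_c\le1/\max_a\operatorname{Var}_a\theta$ is finite, and (4) holds at $\gamma_c$ by continuity. So $\mathbb Ee^{-y\theta}\le(1+y/\gamma_c)^{-\gamma_c}$ for all $y>0$, strictly for large $y$. The identity
$$\ln\theta=\int_0^\infty\frac{e^{-y}-e^{-y\theta}}{y}\,\mathrm dy$$
now gives $\mathbb E\ln\theta>\psi(\gamma_c)-\ln\gamma_c$. Since $\psi(\gamma)-\ln\gamma$ is increasing, $\gamma_*>\gamma_c$. Fixing the prior at its best-fitting value therefore makes $\hat k$ diverge.

Finally we turn to heavy tails, the case for which degree correction was designed. Here no planted model is needed.

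**Theorem 2.** *Fix $\gamma>0$, $\alpha>1$, $0<\beta<1/\alpha$ and $b_1,b_2>0$. There is $c>0$ such that the following holds for large $n$. Let $G$ be any simple graph on $n$ vertices with*
$$\#\{u:d_u\ge x\}\le b_2nx^{-\alpha}\quad(x>0),\qquad\#\{u:d_u\ge x\}\ge b_1nx^{-\alpha}\quad(1\le x\le n^\beta).$$
*Then $\hat k\ge c\ln n$.*

*Proof.* We may assume $\hat k\le\ln n$. For each block of $\hat g$, put $\mu_s^*=\max(\mu_s,1)$.

We first show that the degrees in each block have an exponential tail. Let $\mu\ge\mu_s^*$, let $y$ exceed a large constant, and suppose that $j\ge1$ vertices of $s$ have degree at least $y\mu$. Then $j<n_s$. For each of these vertices, $f_{\mu_s}(d_u)\le f_\mu(d_u)$. Also, (1) with $\lambda=1/2$ gives $\ln[f_{2\mu}(d_u)/f_\mu(d_u)]\ge cy-C$.

Split these vertices off as a new block. Apply (3) with mean $2\mu$ for the new block and $\mu_s$ for the remainder. This increases $M$ by at least $j[cy-C-\ln(n_s/j)]$, and it does not decrease $\Lambda$. By optimality and Lemma 1, the increase is at most $C\ln^3n$. Therefore
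$$j\le n_se^{-cy/2}+C\ln^3n.\tag{15}$$

Next, any $N$ vertices have total degree at most
$$\int_0^\infty\min(N,b_2nx^{-\alpha})\,\mathrm dx\le Cn^{1/\alpha}N^{1-1/\alpha}.$$
So for every $\mu>0$, the blocks with $\mu_s^*\ge\mu$ contain at most $Cn\mu^{-\alpha}$ vertices in all.

Let $Q$ be a large constant and $Q\le x\le n^\beta$. Suppose that no block mean lies in $[x/Q,Qx]$. The blocks above this window contain at most $Cn(Qx)^{-\alpha}$ vertices. Group the blocks below it according to
$$\frac{x}{2^{i+1}Q}<\mu_s^*\le\frac{x}{2^iQ},\qquad i\ge0,$$
and apply (15) with $y=2^iQ$ and $\mu=x/y$. Counting the vertices of degree at least $x$, we get
$$b_1nx^{-\alpha}\le Cnx^{-\alpha}\Big[Q^{-\alpha}+\sum_{i\ge0}(2^iQ)^\alpha e^{-c2^iQ/2}\Big]+C\ln^4n .$$
Since $nx^{-\alpha}\ge n^{1-\alpha\beta}$, this is false for large $Q$ and $n$.

Every such window therefore contains a block mean. The windows with $x=Q^3,Q^6,Q^9,\dots$ up to $n^\beta$ are disjoint, and there are at least $c\ln n$ of them. ∎

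Theorem 2 uses only the degree sequence, so it also applies to a graph wired uniformly at random with these degrees. Under a Dirichlet degree prior, a number of blocks growing like $\ln n$ in such a network is therefore not, by itself, evidence of communities.
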